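# The Backward Measurability Loss for Coupled Forward-Backward Stochastic Differential Equations: Admissible Time Measures and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward measurability loss (BML) integrates the squared residual of a forward-backward stochastic differential equation against a time measure $\mu$. For the Lebesgue measure, Wang, Ni and Li proved two-sided error bounds in the decoupled case. For coupled equations on a short horizon, they obtained a lower bound and a subsequential convergence theorem. For each way in which the backward variables can enter the Lipschitz coefficients, we determine exactly which finite measures give two-sided bounds for all stable equations. Here, stable means that the terminal mismatch controls the error linearly. For these measures, stability is also necessary, on any horizon. The Lebesgue measure fails as soon as $Z$ may enter the forward equation, and adding an atom at time zero repairs it. For the unmodified loss we prove sharp logarithmic bounds for stable equations whose diffusion does not depend on $Z$. For uniformly stable equations we prove a sharp square-root bound when the $Z$-error is bounded in mean square. For stable equations with coefficients $\frac12$-Hölder in time, we also bound the error by the time-discretized loss.

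**Index Terms.** Forward-backward SDE, a posteriori error bound, Picard operator, Hardy inequality, time discretization.

## I. Introduction

Many solvers for forward-backward stochastic differential equations (FBSDEs) minimize a residual over a family of trial solutions. The true solution is unknown, so the final residual is often the only evidence of accuracy. One therefore needs to know when a small residual forces a small error.

The deep BSDE method [4] runs both equations forward and minimizes the terminal mismatch, an idea that goes back to [5], [6]. A posteriori bounds were proved for decoupled equations in [7] and for several coupled classes in [8]–[10]. Estimators for fully coupled systems were studied in [11]–[13].

The *backward measurability loss* (BML) of [1]–[3] treats both backward processes $(Y,Z)$ as free variables. Wang, Ni and Li [1] identified it with the squared residual of the Picard operator. They deduced two-sided error bounds for decoupled equations [1, Theorem 8]. For coupled equations on a short horizon, they proved that the loss is a lower bound for the error [1, Proposition 6]. They also proved that, if the losses of a sequence vanish, every *convergent* subsequence tends to the true solution [1, Theorem 5]. Finer bounds for coupled equations, other time measures, and the discretization error were left as future directions.

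This paper addresses these three questions. The main obstacle is that the Lebesgue loss gives the $Z$-residual at time $t$ only the weight $t$. If $Z$ enters the forward equation, a trial solution can move the forward state just after time zero at almost no cost.

*Contributions.* Throughout, the coefficients are Lipschitz, possibly random, and a solution is assumed to exist.

1. We give explicit *admissibility* conditions on $\mu$. For an admissible measure and any horizon, the lower error bound always holds. The upper bound holds if and only if the equation is stable (Theorem 5). Stability follows from the hypotheses of [1], from monotonicity, or from weak coupling.
2. Each condition is necessary. If one fails, both bounds fail for a stable scalar linear equation (Theorem 6). In particular, the upper bound missing from [1] is false. For the Lebesgue measure, it fails for every $C^1$ equation that satisfies a first-order sensitivity condition at time zero (Theorem 10).
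3. For the Lebesgue measure we prove sharp substitute bounds, under stability when the diffusion does not depend on $Z$ and under uniform stability in general (Theorem 8). They replace the compactness hypothesis of [1, Theorem 5] by a necessary and sufficient condition (Corollary 9).
4. For stable equations with coefficients $\frac12$-Hölder in time, we prove two-sided bounds for the discretized loss, up to a term of the order of the time step (Theorem 11).

*Organization.* Section II fixes the setting. Section III contains the continuous-time results. Section IV treats time discretization, related methods, and examples that prove sharpness. Section V concludes, and the appendix contains the remaining proofs.

## II. Preliminaries

This section recalls the loss and defines the stability notions used later.

### A. Notation

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. A *triple* on $[\tau,T]$ is a progressively measurable process $\Theta=(X,Y,Z)$ in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}$ such that $X,Y$ are continuous and
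$$\|\Theta\|_{[\tau,T]}^2:=\mathbb E\sup_{\tau\le t\le T}(|X_t|^2+|Y_t|^2)+\mathbb E\int_\tau^T|Z_t|^2dt<\infty .$$
For $\tau=0$ we write $\|\Theta\|$ and call this the *standard norm*. A *trial solution* is a pair $P=(y,z)$ on $[0,T]$ with the properties required of $(Y,Z)$. We put $\|P\|_2^2=\mathbb E\int(|y_t|^2+|z_t|^2)dt$. Integrals without limits are over $[0,T]$.

Let $\mu$ be a nonzero finite Borel measure on $[0,T]$ with mass $|\mu|$. Let $M(t)=\mu([0,t])$, and let $w$ be the density of the absolutely continuous part of $\mu$. Define
$$\|P\|_\mu^2:=\int\Big(\mathbb E|y_t|^2+\mathbb E\int_t^T|z_s|^2ds\Big)\mu(dt)=\mathbb E\int|y_t|^2\mu(dt)+\mathbb E\int M(t)|z_t|^2dt .$$
This seminorm is a norm if $\mu$ has full support. It satisfies $\|P\|_\mu^2\le|\mu|\,\|P\|^2$.

Constants $C$ may change from line to line. They never depend on the trial solution or on $\tau$.

### B. The Picard Operator and the BML Value

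Consider the FBSDE
$$dX_t=b(t,\Theta_t)dt+\sigma(t,\Theta_t)dW_t,\qquad dY_t=-f(t,\Theta_t)dt+Z_tdW_t, \tag{1}$$
with $X_0=x_0$ and $Y_T=g(X_T)$.

**Assumption 1 (Standing Assumption).** The coefficients $b,\sigma,f$ are progressively measurable and uniformly Lipschitz in $\theta=(x,y,z)$. The function $g$ is $\mathcal F_T$-measurable and uniformly Lipschitz in $x$. All four are square integrable at the origin. The FBSDE has a solution $\Theta^*=(X^*,Y^*,Z^*)$, which we fix. We write $P^*=(Y^*,Z^*)$.

Given $P=(y,z)$, let $\widetilde X$ solve the forward equation from $x_0$ with $(y,z)$ in place of $(Y,Z)$. The Picard image $\Phi(P)=(\widetilde Y,\widetilde Z)$ is defined by
$$\widetilde Y_t=g(\widetilde X_T)+\int_t^Tf(s,\widetilde X_s,y_s,z_s)ds-\int_t^T\widetilde Z_sdW_s .$$
The residual, the loss and the error of $P$ are
$$R_t=y_t-g(\widetilde X_T)-\int_t^Tf(s,\widetilde X_s,y_s,z_s)ds+\int_t^Tz_sdW_s,$$
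$$\operatorname{BML}_\mu(P)=\int\mathbb E|R_t|^2\mu(dt),\qquad \operatorname{Err}_\mu(P)=\|P-P^*\|_\mu^2 .$$
The two terms in $R_t=(y_t-\widetilde Y_t)+\int_t^T(z-\widetilde Z)dW$ are orthogonal. This gives the identity of [1, Theorem 1 and Remark 1]:
$$\operatorname{BML}_\mu(P)=\|P-\Phi(P)\|_\mu^2 . \tag{2}$$

We use two standard estimates [15, Chapters 3 and 4], which hold on any subinterval $[\tau,\tau']$ of $[0,T]$. Suppose that $U,U'$ solve the same Lipschitz SDE, apart from additive terms $p$ in the drift and $q$ in the diffusion. Then
$$\mathbb E\sup|U-U'|^2\le C\,\mathbb E\Big[|U_\tau-U'_\tau|^2+\Big(\int_\tau^{\tau'}|p|dt\Big)^2+\int_\tau^{\tau'}|q|^2dt\Big]. \tag{3}$$
Suppose that $(Y,Z)$ and $(Y',Z')$ solve BSDEs with the same Lipschitz driver, apart from an additive term $p$. Then
$$\mathbb E\sup|Y-Y'|^2+\mathbb E\int_\tau^{\tau'}|Z-Z'|^2dt\le C\,\mathbb E\Big[|Y_{\tau'}-Y'_{\tau'}|^2+\Big(\int_\tau^{\tau'}|p|dt\Big)^2\Big]. \tag{4}$$

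### C. Stability

A *shooting triple* on $[\tau,T]$ is a triple that satisfies (1), with no boundary conditions imposed. Each square-integrable choice of $(X_\tau,Y_\tau,Z)$ determines exactly one. Its terminal mismatch is $e(\Theta)=Y_T-g(X_T)$. Define the nondecreasing function
$$\rho(r)=\sup\big\{\|\Theta-\Theta^*\|^2:\ \Theta\text{ is a shooting triple on }[0,T],\ X_0=x_0,\ \mathbb E|e(\Theta)|^2\le r\big\}\in[0,\infty].$$

**Definition 1 (Stability).** The FBSDE is *stable* if $\rho(r)\le Kr$ for some $K$ and all $r\ge0$. It is *uniformly stable* if there is $K$ such that, for all $\tau<T$ and all shooting triples on $[\tau,T]$,
$$\|\Theta-\Theta^*\|^2_{[\tau,T]}\le K\,\mathbb E\big(|X_\tau-X^*_\tau|^2+|e(\Theta)|^2\big).$$

Stability is the continuous-time a posteriori bound for the deep BSDE method. The following sufficient conditions are classical [5], [16]. We write $\delta$ for the difference between two arguments or the corresponding values.

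**Lemma 1 (Sufficient Conditions).** *Each of the following implies uniform stability.*

(a) *The Lipschitz constants $L_0$ of $\sigma$ in $z$ and $L_g$ of $g$ satisfy $L_0L_g<1$, and $T$ is small enough in terms of the Lipschitz constants.*

(b) *There are $G\in\mathbb R^{m\times n}$ and $\beta_1,\beta_2,\beta_3\ge0$ such that $\langle\delta g,G\delta x\rangle\ge\beta_3|G\delta x|^2$ and*
$$\langle G\delta b,\delta y\rangle+\langle G\delta\sigma,\delta z\rangle-\langle\delta f,G\delta x\rangle\le-\beta_1|G\delta x|^2-\beta_2(|G^\top\delta y|^2+|G^\top\delta z|^2).$$
*Moreover, either $G$ is injective and $\beta_1,\beta_3>0$, or $G^\top$ is injective and $\beta_2>0$.*

(c) *The Lipschitz constants of $b,\sigma$ in $(y,z)$ are small enough in terms of $T$ and the other Lipschitz constants.*

*Proof.* See Appendix A. ∎

Condition (a) is the hypothesis of [1], where the threshold for $T$ is also unspecified.

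**Lemma 2 (Reduction to Shooting).** *Let a triple $\Theta$ on $[\tau,T]$ satisfy $Y_T=g(X_T)$ and (1) with additive terms $p^b,p^\sigma,p^f$ in $b,\sigma,f$. Put*
$$\Pi=\mathbb E\Big(\int_\tau^T(|p^b|+|p^f|)dt\Big)^2+\mathbb E\int_\tau^T|p^\sigma|^2dt .$$
*If $\tau=0$ and $X_0=x_0$, then $\|\Theta-\Theta^*\|^2\le C\Pi+2\rho(C\Pi)$. If the FBSDE is uniformly stable, then for every $\tau$,*
$$\|\Theta-\Theta^*\|_{[\tau,T]}^2\le C(\Pi+\mathbb E|X_\tau-X_\tau^*|^2).$$

*Proof.* Let $\Theta'$ be the shooting triple determined by $(X_\tau,Y_\tau,Z)$. Apply (3) to the pair $(X,Y)$, with $Z$ fixed. This gives $\|\Theta-\Theta'\|^2_{[\tau,T]}\le C\Pi$. Since $Y_T=g(X_T)$, it follows that $\mathbb E|e(\Theta')|^2\le C\Pi$. Now apply the definitions to $\Theta'$. ∎

## III. Main Results

We first define admissible measures, then prove that admissibility is sufficient and necessary, and finally study the Lebesgue measure. Assumption 1 holds throughout.

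### A. Admissible Measures

A *coupling pattern* $\mathcal C$ is a subset of the five pairs in Table I. An FBSDE *has pattern* $\mathcal C$ if, for every listed pair outside $\mathcal C$, that coefficient does not depend on that variable. All coefficients may depend on $x$, and $f$ may always depend on $z$.

**Table I.** Conditions on $\mu$, with $1/0=\infty$ and $0\cdot\infty=0$.

| Pair | Condition | Associated inequality |
|---|---|---|
| $(f,y)$ | $\sup_t M(t)\int_t^T w^{-1}ds<\infty$ | $\int(\int_t^T\varphi\,ds)^2\mu(dt)\le C\int\varphi^2d\mu$ |
| $(b,y)$ | $\int w^{-1}dt<\infty$ | $(\int\varphi\,dt)^2\le C\int\varphi^2d\mu$ |
| $(\sigma,y)$ | $\operatorname{ess\,inf}w>0$ | $\int\varphi^2dt\le C\int\varphi^2d\mu$ |
| $(b,z)$ | $\int M^{-1}dt<\infty$ | $(\int\varphi\,dt)^2\le C\int M\varphi^2dt$ |
| $(\sigma,z)$ | $\mu(\{0\})>0$ | $\int\varphi^2dt\le C\int M\varphi^2dt$ |

**Definition 2 (Admissibility).** The measure $\mu$ is *admissible* for $\mathcal C$ if it satisfies the condition of every pair in $\mathcal C$.

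**Lemma 3 (Weighted Inequalities).** *In each row of Table I, the condition implies the inequality for all Borel $\varphi\ge0$. Conversely, the inequality for all continuous $\varphi\ge0$ implies the condition.*

*Proof.* The first row is Muckenhoupt's criterion for the Hardy inequality [14]. All rows are proved in Appendix B. ∎

The key step is to compare $P$ with the exact solution of the backward equation along its own forward process. Let $\overline P=(\overline Y,\overline Z)$ solve
$$\overline Y_t=g(\widetilde X_T)+\int_t^Tf(s,\widetilde X_s,\overline Y_s,\overline Z_s)ds-\int_t^T\overline Z_sdW_s .$$
Put $\overline\Theta=(\widetilde X,\overline Y,\overline Z)$ and $\Delta=\|\overline\Theta-\Theta^*\|^2$. To the pairs $(b,y),(\sigma,y),(b,z),(\sigma,z)$ we attach, in this order, the quantities
$$\mathbb E\Big(\int|\alpha|dt\Big)^2,\qquad\mathbb E\int|\alpha|^2dt,\qquad\mathbb E\Big(\int|\zeta|dt\Big)^2,\qquad\mathbb E\int|\zeta|^2dt .$$
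Let $\Gamma(\alpha,\zeta)$ be the sum of those whose pair lies in $\mathcal C$.

**Lemma 4 (Freezing the Forward Process).** *Let the FBSDE have pattern $\mathcal C$.*

(a) *If $(f,y)\notin\mathcal C$, or if $\mu$ satisfies the condition for $(f,y)$, then*
$$C^{-1}\operatorname{BML}_\mu(P)\le\|P-\overline P\|_\mu^2\le C\operatorname{BML}_\mu(P).$$

(b) $\Delta\le C\,\mathbb E\sup|\widetilde X-X^*|^2\le C\,\Gamma(P-P^*)$.

(c) $\Delta\le C\,\Gamma(P-\overline P)+2\rho\big(C\,\Gamma(P-\overline P)\big)$.

*Proof.* (a) For both $Q=\Phi(P)$ and $Q=\overline P$, and for every $t$,
$$\mathbb E|\widetilde Y_t-\overline Y_t|^2+\mathbb E\int_t^T|\widetilde Z-\overline Z|^2ds\le C\,\mathbb E\Big(\int_t^T|f(s,\widetilde X_s,P_s)-f(s,\widetilde X_s,Q_s)|ds\Big)^2 .$$
For $Q=\Phi(P)$, this is (4) with driver $f(s,\widetilde X_s,\cdot)$. For $Q=\overline P$, it is (4) with the fixed process $f(s,\widetilde X_s,P_s)$ as driver.

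Write $P-Q=(\alpha,\zeta)$ and integrate against $\mu$. By Cauchy–Schwarz, the contribution of $\zeta$ is at most $C\|(0,\zeta)\|_\mu^2$. If $f$ depends on $y$, the first row of Table I, applied pathwise, bounds the contribution of $\alpha$ by $C\|(\alpha,0)\|^2_\mu$. Thus $\|\Phi(P)-\overline P\|_\mu\le C\|P-Q\|_\mu$ for both choices of $Q$. The triangle inequality and (2) give (a).

(b) The two inequalities follow from (4) and (3), respectively.

(c) The triple $\overline\Theta$ satisfies Lemma 2 with $p^f=0$ and
$$p^b_t=b(t,\widetilde X_t,P_t)-b(t,\overline\Theta_t),\qquad p^\sigma_t=\sigma(t,\widetilde X_t,P_t)-\sigma(t,\overline\Theta_t). \tag{5}$$
These terms satisfy $\Pi\le C\,\Gamma(P-\overline P)$. ∎

### B. Convergence Analysis and Two-Sided Error Bounds

Let $\rho_\mu(r)=\sup\{\operatorname{Err}_\mu(P):\operatorname{BML}_\mu(P)\le r\}$. For an admissible measure, this function is comparable to $\rho$.

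**Theorem 5 (Two-Sided Error Bounds for Coupled FBSDEs).** *Let $T>0$ be arbitrary. Let the FBSDE have pattern $\mathcal C$, and let $\mu$ be admissible for $\mathcal C$. Then $\operatorname{BML}_\mu(P)\le C\operatorname{Err}_\mu(P)$ for all $P$, and*
$$\rho_\mu(r)\le C\big(r+\rho(Cr)\big),\qquad\rho(r)\le C\big(r+\rho_\mu(Cr)\big)\qquad(r\ge0). \tag{6}$$
*Consequently:*

(i) *Every sequence with vanishing BML values has vanishing errors if and only if $\rho(0+)=0$.*

(ii) *There are $C_1,C_2>0$ with*
$$C_1\operatorname{BML}_\mu(P)\le\operatorname{Err}_\mu(P)\le C_2\operatorname{BML}_\mu(P)\quad\text{for all }P \tag{7}$$
*if and only if the FBSDE is stable. In that case, also $\mathbb E\sup|\widetilde X-X^*|^2\le C\operatorname{BML}_\mu(P)$.*

*Proof.* Lemma 3 gives $\Gamma(Q)\le C\|Q\|_\mu^2$ for every pair $Q$. Also, $\|\overline P-P^*\|_\mu^2\le|\mu|\Delta$. Write $D=\operatorname{BML}_\mu(P)$. By Lemma 4(a) and (b),
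$$D\le C\|P-\overline P\|_\mu^2\le C(\operatorname{Err}_\mu(P)+\Delta)\le C\operatorname{Err}_\mu(P).$$
By Lemma 4(a) and (c),
$$\Delta\le CD+2\rho(CD),\qquad\operatorname{Err}_\mu(P)\le C(D+\Delta).$$
This proves the first inequality in (6). Under stability it also proves the bound for $\widetilde X$.

For the second inequality, take a shooting triple $\Theta$ with $X_0=x_0$ and $\mathbb E|e(\Theta)|^2\le r$, and let $P=(Y,Z)$. Then $\widetilde X=X$ and $R_t=e(\Theta)$ for all $t$. Hence $\operatorname{BML}_\mu(P)\le|\mu|r$, and Lemma 4(b) gives
$$\Delta\le C\operatorname{Err}_\mu(P)\le C\rho_\mu(|\mu|r).$$
By (4), $\|\Theta-\overline\Theta\|^2\le Cr$. The triangle inequality completes (6). Statements (i) and (ii) follow. ∎

No condition in Table I can be weakened.

**Theorem 6 (Necessity of Admissibility).** *Suppose that $\mu$ is not admissible for $\mathcal C$. Then there is a uniformly stable scalar linear FBSDE with constant coefficients and pattern $\mathcal C$ for which each inequality in (7) fails for every positive constant. This equation has trial solutions with $\operatorname{BML}_\mu(P_k)\to0$ and $\operatorname{Err}_\mu(P_k)=1$.*

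*Proof.* Choose a pair in $\mathcal C$ whose condition fails. Take the corresponding equation in Table II, with $n=m=d=1$, $x_0=0$ and $\varepsilon\in(0,1)$. Unlisted coefficients are zero. Then $P^*=0$, and Lemma 1(c) applies for small $\varepsilon$.

For continuous $\varphi\ge0$, the table gives a trial solution $P$. Its Picard image follows by substitution.

**Table II.** Test equations and trial solutions.

| Pair | Equation | Auxiliary quantity | $P$ | $\Phi(P)$ |
|---|---|---|---|---|
| $(f,y)$ | $f=\varepsilon y$ | $U_t=\varepsilon\int_t^T(U+\varphi)ds$ | $(U+\varphi,0)$ | $(U,0)$ |
| $(b,y)$ | $b=-\varepsilon y,\ g=x$ | $a=-\frac{\varepsilon}{1+\varepsilon T}\int\varphi\,dt$ | $(a+\varphi,0)$ | $(a,0)$ |
| $(\sigma,y)$ | $\sigma=\varepsilon y,\ g=x$ | $U_t=\varepsilon\int_0^t(U+\varphi)dW$ | $(U+\varphi,\varepsilon(U+\varphi))$ | $(U,\varepsilon(U+\varphi))$ |
| $(b,z)$ | $b=\varepsilon z,\ g=x$ | $a=\varepsilon\int\varphi\,dt$ | $(a,\varphi)$ | $(a,0)$ |
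| $(\sigma,z)$ | $\sigma=\varepsilon z,\ g=x$ | $U_t=\varepsilon\int_0^t\varphi\,dW$ | $(U,\varphi)$ | $(U,\varepsilon\varphi)$ |

Write the relevant inequality of Table I as $I(\varphi)\le CJ(\varphi)$. By (2), $\operatorname{BML}_\mu(P)\le J(\varphi)$.

We also have $\|\Phi(P)\|_\mu^2\ge cI(\varphi)$, with $c>0$ independent of $\varphi$. In the first row, this follows from $U_t\ge\varepsilon\int_t^T\varphi\,ds$. In the other rows, $f=0$ and $g(x)=x$, so the Itô isometry gives, for every trial solution,
$$\|\Phi(P)\|_\mu^2=|\mu|\,\mathbb E|\widetilde X_T|^2 . \tag{8}$$
Here $\widetilde X_T$ equals $a$ or $U_T$. In the third row, $\mathbb EU_t=0$ gives $\mathbb EU_T^2\ge\varepsilon^2\int\varphi^2dt$. The remaining rows are immediate.

The upper bound in (7) would imply
$$\|\Phi(P)\|_\mu^2\le2\operatorname{Err}_\mu(P)+2\operatorname{BML}_\mu(P)\le CJ(\varphi).$$
Thus $I\le CJ$, which contradicts Lemma 3. Scaling, which is allowed by linearity, produces the sequence $P_k$.

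For the lower bound, take $P'=(\varphi,0)$ in the first three rows and $P'=(0,\varphi)$ in the last two. Then $\operatorname{Err}_\mu(P')=J(\varphi)$. Also $\|\Phi(P')\|_\mu^2\ge cI(\varphi)$, directly in the first row and by (8) in the others. The lower bound in (7) would again imply $I\le CJ$. ∎

**Corollary 7 (Measures for Full Coupling).** *The bounds (7) hold for every stable FBSDE if and only if $\mu\ge c(\delta_0+dt)$ for some $c>0$. In particular, for a stable FBSDE the quantities*
$$\mathbb E|R_0|^2+\mathbb E\int|R_t|^2dt\qquad\text{and}\qquad|y_0-Y_0^*|^2+\|P-P^*\|_2^2$$
*are bounded by constant multiples of each other. The Lebesgue measure is admissible exactly for the patterns that contain neither $(b,z)$ nor $(\sigma,z)$.*

*Proof.* The conditions for $(\sigma,y)$ and $(\sigma,z)$ together say that $\mu\ge c(\delta_0+dt)$. They imply the other three. For the Lebesgue measure, $w=1$ and $M(t)=t$. ∎

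*Remark 1.* Equivalence to the Lebesgue measure, suggested in [1, Remark 1], does not decide the question. The density $|t-T/2|$ violates the condition for $(f,y)$, so it fails even for decoupled equations. The densities $t^{-\gamma}$ with $0<\gamma<1$ satisfy every condition except the one for $(\sigma,z)$.

### C. Sharp Error Bounds for the Lebesgue Measure

In this subsection $\mu=dt$, and we drop the subscript from $\operatorname{BML}$ and $\operatorname{Err}$. For a trial solution $P$, put
$$D=\operatorname{BML}(P),\qquad E=\operatorname{Err}(P),\qquad N_\tau=\mathbb E\int_0^\tau|z_t-Z_t^*|^2dt .$$

**Theorem 8 (Error Bounds with $Z$ in the Forward Equation).**

(i) *If the FBSDE is stable and $\sigma$ does not depend on $z$, then*
$$E\le CD\log(2+N_T/D),\qquad D\le CE\log(2+N_T/E). \tag{9}$$
*A right-hand side is read as zero when its prefactor is zero.*

(ii) *If the FBSDE is uniformly stable, then for all $\tau\in(0,T]$,*
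$$C^{-1}D\le\|P-P^*\|_2^2\le C(D/\tau+N_\tau). \tag{10}$$
*If, in addition, $\mathbb E|z_t-Z_t^*|^2\le B$ for almost every $t$, then*
$$\|P-P^*\|_2^2\le C(\sqrt{BD}+D). \tag{11}$$

Examples 1 and 2 below show that the first logarithm in (9) and the square root in (11) are of optimal order.

*Proof.* Let $(\alpha,\zeta)=P-\overline P$. Lemma 4(a) applies to the Lebesgue measure and gives
$$\|(\alpha,\zeta)\|_\mu^2\le CD,\qquad E\le C(D+\Delta),\qquad D\le C(E+\Delta).$$

(i) Splitting an integral at $\tau$ and applying Cauchy–Schwarz gives, for any process $v$,
$$\mathbb E\Big(\int|v|dt\Big)^2\le2\tau\,\mathbb E\int|v|^2dt+2\log(T/\tau)\,\mathbb E\int t|v|^2dt . \tag{12}$$
Take $v=\zeta$ and note that $\mathbb E\int|\zeta|^2dt\le2N_T+2\Delta$. Lemma 4(c) and stability yield
$$\Delta\le C\big(\tau N_T+\tau\Delta+D+D\log(T/\tau)\big).$$
For $\tau$ below a fixed $\tau_0\le T$, the term $\tau\Delta$ can be absorbed on the left. Choose $\tau=\tau_0D/(D+N_T)$, or let $\tau\downarrow0$ if $D=0$. This proves the first bound.

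For the second bound, use Lemma 4(b) and (12) with $v=z-Z^*$ and $\tau=TE/(E+N_T)$. If $E=0$, then $P=P^*$ and there is nothing to prove.

(ii) The lower bound follows from Lemma 4(b), because $\Gamma(Q)\le C\|Q\|_2^2$.

For the upper bound, let $\tau<T$. Since $y-Y^*=\alpha+(\overline Y-Y^*)$, estimate (3) on $[0,\tau]$ gives
$$\mathbb E\sup_{t\le\tau}|\widetilde X_t-X_t^*|^2\le C(D+\tau\Delta+N_\tau).$$
On $[\tau,T]$, the terms (5) satisfy
$$\Pi\le C\,\mathbb E\int_\tau^T(|\alpha|^2+|\zeta|^2)dt\le CD/\tau .$$
The second part of Lemma 2 therefore controls $\widetilde X-X^*$ on $[\tau,T]$. Together with Lemma 4(b), this gives
$$\Delta\le C\,\mathbb E\sup_{t\le T}|\widetilde X_t-X_t^*|^2\le C(D/\tau+N_\tau+\tau\Delta).$$
For $\tau$ below a fixed $\tau_0<T$, absorb the last term. Then
$$\|P-P^*\|_2^2\le N_\tau+2\mathbb E\int|\alpha|^2dt+2\mathbb E\int_\tau^T|\zeta|^2dt+C\Delta\le C(D/\tau+N_\tau).$$
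For $\tau>\tau_0$, use the bound at $\tau_0$ and enlarge $C$.

Finally, $N_\tau\le B\tau$ under the additional hypothesis. Minimizing over $\tau\in(0,T]$ gives (11). ∎

**Corollary 9 (Convergence Without Compactness).** *Let $P_k=(y^k,z^k)$ satisfy $\operatorname{BML}(P_k)\to0$.*

(i) *Under the hypotheses of Theorem 8(i), $\operatorname{Err}(P_k)\to0$ provided that*
$$\operatorname{BML}(P_k)\log\Big(2+\mathbb E\int|z^k|^2dt\Big)\to0 .$$
*This covers every sequence that is bounded in $\|\cdot\|_2$.*

(ii) *Under uniform stability, $\|P_k-P^*\|_2\to0$ if and only if*
$$\lim_{\tau\downarrow0}\limsup_{k\to\infty}\mathbb E\int_0^\tau|z_t^k|^2dt=0 . \tag{13}$$

*Proof.* For (i), use (9) and $\log(2+N/D)\le\log(2+N)+\log(1+1/D)$. For sufficiency in (ii), let $k\to\infty$ and then $\tau\downarrow0$ in (10). Necessity follows from the square integrability of $Z^*$. ∎

Every sequence that converges in the standard norm satisfies (13). Thus part (ii) recovers the conclusion of [1, Theorem 5] for all uniformly stable equations.

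The failure of the linear upper bound is not special to the equations of Table II. Suppose that the coefficients are $C^1$ in $\theta$. For $c\in\{b,\sigma,f\}$, write $c'_t=\partial_\theta c(t,\Theta_t^*)$ and $c^z_t=\partial_zc(t,\Theta^*_t)$. The *variational equation* is the linear FBSDE with coefficients $b'_t\theta$, $\sigma'_t\theta$, $f'_t\theta$ and $\partial_xg(X_T^*)x$.

Assume that it has a solution $\vartheta^a$ for each initial value $a\in\mathbb R^n$, as it does under the hypotheses of [1]. Call $a$ *visible* if the backward pair of $\vartheta^a$ is not identically zero.

**Theorem 10 (Failure for Individual Equations).** *In this setting, suppose that one of the following holds for some $q\in\mathbb R^{m\times d}$, with limits in probability as $t\downarrow0$.*

(i) *The coefficient $\sigma$ does not depend on $z$, and $b^z_tq$ converges to a visible vector $a$.*

(ii) *The matrix $\sigma_t^zq$ converges to a constant matrix $(a_1,\dots,a_d)$ with a visible column.*

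*Then there are trial solutions $P_k\to P^*$ in the standard norm with $\operatorname{Err}(P_k)>k\operatorname{BML}(P_k)$.*

*Proof.* See Appendix C. ∎

## IV. Consequences for Optimization-Based Solvers

We now bound the error by the discretized loss, compare with earlier work, and prove the sharpness claims.

### A. Time Discretization

**Assumption 2 (Time Regularity).** Almost surely, for $c\in\{b,\sigma,f\}$, the Lipschitz bound in $\theta$ holds for every $t$, and
$$|c(t,\theta)-c(s,\theta)|\le C|t-s|^{1/2}(1+|\theta|).$$

Let $h=T/H$, $t_i=ih$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. A *discrete trial solution* consists of square-integrable $\mathcal F_{t_i}$-measurable variables $(y_i,z_i)$. We identify it with the right-continuous step process $P$ that takes these values at $t_i$. Writing $c_i=c(t_i,X_i,y_i,z_i)$, set $X_0=x_0$ and
$$X_{i+1}=X_i+b_ih+\sigma_i\Delta W_i,\qquad R_i=y_i-g(X_H)-\sum_{k=i}^{H-1}(f_kh-z_k\Delta W_k).$$
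For $\lambda\in[0,1]$, define
$$\nu=\lambda\delta_0+h\sum_{i=0}^H\delta_{t_i},\qquad\mathcal L=\lambda\,\mathbb E|R_0|^2+h\sum_{i=0}^H\mathbb E|R_i|^2 .$$
For $\lambda=0$, this is the expected loss of [1, Algorithm 1], multiplied by $T+h$. Put
$$\kappa=\begin{cases}1&\text{if neither $b$ nor $\sigma$ depends on $z$},\\ 1+\log\big(1+T/(\lambda+h)\big)&\text{if $b$ depends on $z$ and $\sigma$ does not},\\ 1+1/(\lambda+h)&\text{if $\sigma$ depends on $z$}.\end{cases}$$

**Theorem 11 (Error Bounds for the Discretized Loss).** *Let Assumptions 1 and 2 hold, and let the FBSDE be stable. There are $C,h_0>0$ such that, for all $h\le h_0$, all $\lambda\in[0,1]$ and all discrete trial solutions,*
$$\operatorname{Err}_\nu(P)\le C(\kappa\mathcal L+h),\qquad\mathcal L\le C(\kappa\operatorname{Err}_\nu(P)+h). \tag{14}$$

*Proof.* See Appendix D. ∎

Uniform sampling of the time index thus loses a factor $\log(1/h)$ when $Z$ enters the drift, and a factor $1/h$ when it enters the diffusion. Examples 1 and 2 show that both factors occur in the first bound. The choice $\lambda=1$ removes them, and it changes only the distribution of the sampled time index.

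### B. Relation to Existing Methods

**Relation to earlier work on the BML.** The loss and the freedom to choose its time measure come from [1]–[3]. Theorem 5 with $\mathcal C=\{(f,y)\}$ and $\mu=dt$ recovers [1, Theorem 8]. To our knowledge, the characterization of the measures and the sharp bounds for the Lebesgue loss are new.

**Relation to the deep BSDE method.** The papers [8], [9] control the error by the terminal mismatch under conditions such as weak coupling. Bender and Flierl [10] allow strong coupling, given a classical PDE solution and bounded Lipschitz feedback controls. They also use a comparison with an auxiliary decoupled equation. We give no new sufficient condition for stability. Instead, (6) shows that any continuous-time bound valid for all shooting triples extends to all trial pairs when $\mu$ is admissible, and conversely.

**Relation to other residual estimators.** Under monotonicity, Reisinger, Stockinger and Zhang [11] proved two-sided bounds for an estimator that takes a maximum over time of cumulative residuals. Feng and Garry [13] treat equations with jumps. Zhang [12] proves upper bounds under monotonicity from one-step residuals and a coefficient defect. The proof there uses a continuous-time interpolation, as does our Appendix D. The BML is a time average, and Theorem 6 shows that an average can fail even for stable equations. Theorem 11 needs neither monotonicity, nor path regularity of $Z^*$, nor mesh-uniform moment bounds on the trial solution.

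### C. Analytical Examples

In both examples, $x_0=0$, $f=0$, $g(x)=x$ and $P^*=0$. Both are uniformly stable for small $\varepsilon>0$, and both satisfy the hypotheses of [1] for small $T$.

**Example 1 ($Z$ in the Drift).** Let $b=\varepsilon z$ and $\sigma=0$. For $a>0$ and $\ell\ge1$, take
$$z_t=\frac at\,\mathbf 1_{[T\exp(-\ell),\,T]}(t),\qquad y_t=\varepsilon a\ell .$$
Then $D=a^2\ell$ and $N_T=a^2(\exp\ell-1)/T$. Hence
$$E\ge T\varepsilon^2\ell D\ge cD\log(2+N_T/D).$$
Since $N_T/D$ can be arbitrarily large, the first bound in (9) is sharp.

Now take $a=1/\ell$ and let $\ell\to\infty$. The loss tends to zero, and the trial solutions converge in the $\mu$-norm to $(\varepsilon,0)$. This is the solution for the wrong initial state $x_0=\varepsilon$.

On the grid, let $M(t)=\nu([0,t])$ and $I=\int M^{-1}dt$. Since $M(t)\le\lambda+h+t$, we have $I\ge\log(1+T/(\lambda+h))$. Take $z_i=a/M(t_i)$ and $y_i=\varepsilon aI$. Then $\mathcal L=a^2I$ and $\operatorname{Err}_\nu\ge T\varepsilon^2I\mathcal L$. Letting $a\to\infty$ shows that the order of $\kappa$ in the first bound of (14) is optimal.

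**Example 2 ($Z$ in the Diffusion).** Let $b=0$ and $\sigma=\varepsilon z$. For $\tau\le T/2$, take $z=a\mathbf 1_{[0,\tau]}$ and $y=\widetilde X$. With $B=a^2$, we obtain
$$D=\tfrac12(1-\varepsilon)^2a^2\tau^2,\qquad\mathbb E\int|y_t|^2dt\ge\tfrac12T\varepsilon^2a^2\tau\ge c\sqrt{BD}.$$
Thus (11) is sharp, even for the weaker error $E$.

On the grid, take $z_0=a$, $z_i=0$ for $i\ge1$, and $y_i=X_i$. Then
$$\mathcal L=(\lambda+h)(1-\varepsilon)^2a^2h,\qquad\operatorname{Err}_\nu\ge T\varepsilon^2a^2h\ge\frac{T\varepsilon^2\mathcal L}{\lambda+h}.$$
Again, letting $a\to\infty$ shows that the order of $\kappa$ is optimal.

## V. Conclusion and Future Directions

For solvable Lipschitz FBSDEs, two-sided BML bounds rest on admissibility of the measure and stability of the equation. Admissibility is necessary if the bounds are to hold for all stable equations of a given pattern. Once it holds, stability is necessary and sufficient for each equation. Adding $\mathbb E|R_0|^2$ to the loss of [1] makes it admissible for every pattern.

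Our bounds concern exact expectations. Sampling error, convergence of the optimizer, and drivers of quadratic growth are not treated here.

## VI. Appendix

### A. Proof of Lemma 1

Let $\Theta$ be a shooting triple on $[\tau,T]$. Put $\delta\Theta=\Theta-\Theta^*$ and $s^2=\mathbb E(|\delta X_\tau|^2+|e(\Theta)|^2)$.

(a) Let $T\le1$, and put
$$u^2=\sup_t\mathbb E|\delta X_t|^2,\qquad v^2=\sup_t\Big(\mathbb E|\delta Y_t|^2+\mathbb E\int_t^T|\delta Z_r|^2dr\Big).$$
Take $L^2(\Omega)$ norms in the forward equation and in
$$\delta Y_t+\int_t^T\delta Z\,dW=\delta Y_T+\int_t^T\delta f\,dr .$$
With $C$ independent of $T$, this gives
$$u\le s+L_0v+C\sqrt T(u+v),\qquad v\le s+L_gu+C\sqrt T(u+v).$$
Since $L_0L_g<1$, we get $u+v\le Cs+C\sqrt T(u+v)$. Hence $u+v\le Cs$ for small $T$. Estimate (3) for the pair $(X,Y)$ then gives $\|\delta\Theta\|_{[\tau,T]}\le Cs$.

(b) Itô's formula for $\langle G\delta X,\delta Y\rangle$ gives
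$$J:=\beta_3\mathbb E|G\delta X_T|^2+\mathbb E\int_\tau^T\big(\beta_1|G\delta X|^2+\beta_2|G^\top\delta Y|^2+\beta_2|G^\top\delta Z|^2\big)dt\le Cs\|\delta\Theta\|_{[\tau,T]} .$$
In the first alternative, apply (4) and then (3). In the second, apply (3) and then (4). In both cases $\|\delta\Theta\|_{[\tau,T]}^2\le C(J+s^2)$, and Young's inequality concludes.

(c) Let $\varepsilon$ bound the Lipschitz constants in question. By (3),
$$\mathbb E\sup|\delta X|^2\le C(s^2+\varepsilon^2\|\delta\Theta\|^2_{[\tau,T]}).$$
By (4), the same bound holds for $\|\delta\Theta\|^2_{[\tau,T]}$. For small $\varepsilon$, absorb the last term. ∎

### B. Proof of Lemma 3

*Sufficiency.* Rows two and four follow from Cauchy–Schwarz and $\int\varphi^2w\,dt\le\int\varphi^2d\mu$. Rows three and five are immediate.

For row one we follow [14]. Put $V(t)=\int_t^Tw^{-1}ds$ and $A=\sup MV$. For $\mu$-almost every $t$ we have $M(t)>0$, and hence $V(t)<\infty$. For these $t$, Cauchy–Schwarz and the identity $\int_t^Tw^{-1}V^{-1/2}ds=2V(t)^{1/2}$ give
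$$\Big(\int_t^T\varphi\,ds\Big)^2\le2V(t)^{1/2}\int_t^T\varphi^2wV^{1/2}ds .$$
Moreover,
$$\int_{[0,s]}V^{1/2}d\mu\le A^{1/2}\int_{[0,s]}M^{-1/2}d\mu\le2A^{1/2}M(s)^{1/2}.$$
Fubini's theorem yields the inequality with $C=4A$.

*Necessity.* Let $\varphi\ge0$ be bounded and Borel. Set it to zero on a Lebesgue-null set that carries the singular part of $\mu$. Approximate the result in $L^2(\mu+dt)$ by nonnegative continuous functions. Both sides of each inequality converge. So the inequality holds for $\varphi$, with $\int\varphi^2w\,dt$ in place of $\int\varphi^2d\mu$.

In the five rows, use respectively
$$\frac{\mathbf 1_{[t,T]}}{w+\eta},\qquad\frac1{w+\eta},\qquad\mathbf 1_{\{w<\eta\}},\qquad\frac1{M+\eta},\qquad\mathbf 1_{[0,\eta]} .$$
In rows one, two and four, the condition follows by monotone convergence as $\eta\downarrow0$. In row three, the set $\{w<\eta\}$ must be null when $C\eta<1$. In row five, $M(\eta)\ge1/C$, and right continuity gives $M(0)\ge1/C$. ∎

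### C. Proof of Theorem 10

*Step 1: Linearization.* For a trial solution $Q$, let $u$ and $\Lambda(Q)$ be its forward process and Lebesgue loss for the variational equation started at zero. The process $X^*+su$ solves the forward equation of $P^*+sQ$, up to the Taylor remainders
$$c(t,\Theta^*+s(u,Q))-c(t,\Theta^*)-s\,c'_t(u,Q),\qquad c=b,\sigma .$$
By dominated convergence, these are $o(s)$ in $L^2(dt\times\mathbb P)$. The remainders of $f$ and $g$ are $o(s)$ in $L^2$ for the same reason. By (3),
$$\operatorname{BML}(P^*+sQ)=s^2\Lambda(Q)+o(s^2),\qquad\operatorname{Err}(P^*+sQ)=s^2\|Q\|_\mu^2 .$$
It therefore suffices to find $Q_\tau$ with $\Lambda(Q_\tau)\to0$ and $\liminf\|Q_\tau\|_\mu>0$ as $\tau\downarrow0$.

*Step 2: Construction.* Let $\tau<\min(1,T)$. In case (i), use a single index $j=1$, with $a_1=a$, and put
$$\varphi_t=\frac{\mathbf 1_{[\tau^2,\tau]}(t)}{t\log(1/\tau)},\qquad\eta_t^1=\int_0^t\varphi\,ds .$$
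In case (ii), let $S=\tau\wedge\inf\{t:|W_t|=\sqrt\tau\}$, and put
$$\varphi_t=\tau^{-1/2}\mathbf 1_{\{t\le S\}},\qquad\eta_t^j=\int_0^t\varphi\,dW^j\quad(1\le j\le d).$$
In both cases $|\eta|\le1$, and $\eta$ is constant after time $\tau$. Also $\int\varphi\,dt\le1$ and $\mathbb E\int t\varphi^2dt\to0$.

Write $\vartheta^{a_j}=\vartheta^j=(u^j,y^j,z^j)$, and set
$$Q_\tau=\sum_j\eta^j(y^j,z^j)+(0,q\varphi).$$
Let $u^\tau$ be its forward process for the variational equation. We claim that $\mathbb E\sup|u^\tau-\sum_j\eta^ju^j|^2\to0$.

In case (i), the equations of these two processes differ only by the drift term $\varphi(b^zq-u^1)$. Jensen's inequality and the boundedness of $b^z$ give
$$\mathbb E\Big(\int\varphi\,|b^zq-u^1|dt\Big)^2\le\sup_{0<t\le\tau}\mathbb E|b_t^zq-u_t^1|^2\to0 .$$

In case (ii), Itô's product rule shows that the equations differ by the drift and diffusion terms
$$\varphi\Big(b^zq-\sum_j(\sigma'\vartheta^j)_{\cdot j}\Big)\qquad\text{and}\qquad\varphi\big(\sigma^zq-(u^1,\dots,u^d)\big),$$
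where $(\cdot)_{\cdot j}$ denotes the $j$th column. Since $\int\varphi^2dt\le1$, the drift term contributes to (3) at most
$$C\,\mathbb E\int_0^\tau\Big(1+\sum_j|\vartheta^j|^2\Big)dt\to0 .$$
The diffusion term contributes at most $C\sup_{0<t\le\tau}\mathbb E|\sigma_t^zq-(u_t^1,\dots,u_t^d)|^2\to0$. This proves the claim.

*Step 3: The loss vanishes.* On $[\tau,T]$, the triple $\sum_j\eta_\tau^j\vartheta^j$ solves the variational equation, including its terminal condition. By the claim, the residual of $Q_\tau$ satisfies $\sup_{t\ge\tau}\mathbb E|R_t|^2\to0$. For $t<\tau$, we have $\mathbb E|R_t|^2\le C(1+\mathbb E\int_t^T\varphi^2ds)$. Hence
$$\Lambda(Q_\tau)\le o(1)+C\tau+C\,\mathbb E\int t\varphi^2dt\to0 .$$

*Step 4: The norm does not vanish.* Let $G_{ij}=\int(\langle y^i,y^j\rangle+t\langle z^i,z^j\rangle)dt$, which is integrable. Since $\|(0,q\varphi)\|_\mu\to0$,
$$\|Q_\tau\|_\mu^2=\sum_{i,j}\mathbb E[\eta^i_\tau\eta^j_\tau G_{ij}]+o(1).$$
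In case (i), $\eta^1_\tau=1$, so the limit is $\mathbb EG_{11}>0$.

In case (ii), $\mathbb E[\eta_\tau^i\eta_\tau^j]=c\delta_{ij}$ with $c=\mathbb ES/\tau>0$. By Brownian scaling, $c$ does not depend on $\tau$. Each $G_{ij}$ is an $L^1$ limit of variables that depend only on the increments of $W$ after some positive time. Such a variable is independent of $\eta_\tau$ for small $\tau$. As $|\eta|\le1$, the limit is $c\sum_j\mathbb EG_{jj}>0$. ∎

### D. Proof of Theorem 11

All constants in this proof are independent of $h$ and $\lambda$. Write $\pi t=t_i$ for $t\in[t_i,t_{i+1})$. Let $\widehat X$ be the continuous Euler interpolation, which has drift $b_i$ and diffusion $\sigma_i$ on that interval.

*Step 1: Comparison pair.* Put $F_t(v)=f(\pi t,\widehat X_{\pi t},y_t,v)$. Let $\widehat P$ and $\overline P=(\overline Y,\overline Z)$ solve the BSDEs with terminal value $g(\widehat X_T)$ and drivers $F_t(z_t)$ and $F_t(\overline Z_t)$, respectively. The orthogonality behind (2) gives $\mathcal L=\|P-\widehat P\|_\nu^2$.

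The driver $F$ depends only on the $Z$-variable. The proof of Lemma 4(a) therefore applies, with constants independent of the measure. It gives
$$C^{-1}\mathcal L\le A:=\|P-\overline P\|_\nu^2\le C\mathcal L .$$
Put $\overline\Theta=(\widehat X,\overline P)$ and $\Delta=\|\overline\Theta-\Theta^*\|^2$. Since $|\nu|\le1+2T$,
$$\operatorname{Err}_\nu(P)\le C(\mathcal L+\Delta),\qquad\mathcal L\le C(\operatorname{Err}_\nu(P)+\Delta). \tag{15}$$

*Step 2: Coefficient differences.* For a triple $\Theta$, let
$$r_t(\Theta)=\sqrt h\,(1+|\Theta_t|)+|X_t-X_{\pi t}|+|Y_t-Y_{\pi t}| .$$
Let $\iota_c=1$ if the coefficient $c$ depends on $z$, and $\iota_c=0$ otherwise. Assumption 2 gives
$$|c(\pi t,\widehat X_{\pi t},y_t,v)-c(t,\Theta_t)|\le C\big(r_t(\Theta)+|\widehat X_{\pi t}-X_{\pi t}|+|y_t-Y_{\pi t}|+\iota_c|v-Z_t|\big). \tag{16}$$
Also, $\nu([0,t])\ge(\lambda+h+t)/2$. By Cauchy–Schwarz,
$$\mathbb E\int|y_t-Y_{\pi t}|^2dt+\iota_b\,\mathbb E\Big(\int|z-Z|dt\Big)^2+\iota_\sigma\,\mathbb E\int|z-Z|^2dt\le C\kappa\|P-(Y,Z)\|_\nu^2 . \tag{17}$$

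An Itô process $U$ with drift $p$ and diffusion $q$ satisfies
$$\mathbb E\int|U_t-U_{\pi t}|^2dt\le Ch\,\mathbb E\int(|p|^2+|q|^2)dt .$$
Thus $\mathbb E\int r_t(\Theta^*)^2dt\le Ch$. Since $\nu([0,t])\ge h$, we have $\|P\|_2^2\le C(A/h+\|\overline\Theta\|^2)$. Linear growth of the coefficients then gives
$$\mathbb E\int r_t(\overline\Theta)^2dt\le Ch\big(1+\|\overline\Theta\|^2+\|P\|_2^2\big)\le C(h+h\Delta+A). \tag{18}$$

*Step 3: First inequality.* The triple $\overline\Theta$ satisfies Lemma 2 with $\tau=0$. Its additive terms are bounded by (16) with $\Theta=\overline\Theta$. Here $v=z_t$ for $b$ and $\sigma$, and $v=\overline Z_t$ for $f$. By (17), (18) and stability,
$$\Delta\le C(\kappa A+h+h\Delta).$$
For $h\le h_0$, absorb the last term and apply (15).

*Step 4: Second inequality.* Use (16) and (17) with $\Theta=\Theta^*$ and $v=z_t$ for $b$ and $\sigma$. Doob's and Gronwall's inequalities give
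$$\mathbb E\sup|\widehat X-X^*|^2\le C(\kappa\operatorname{Err}_\nu(P)+h).$$
The pair $P^*$ solves the BSDE with driver $F$, up to the additive term $f(t,\Theta_t^*)-F_t(Z_t^*)$. Bound this term by (16) with $v=Z_t^*$. Then (4) gives $\Delta\le C(\kappa\operatorname{Err}_\nu(P)+h)$, and (15) completes the proof. ∎

## References

[1] Y. Wang, Y.-H. Ni, and X. Li, "An optimization-based framework for solving forward-backward stochastic differential equations: Convergence analysis and error bounds," arXiv:2507.15234.

[2] Y. Wang, Y.-H. Ni, et al., "Probabilistic framework of Howard's policy iteration: BML evaluation and robust convergence analysis," *IEEE Trans. Automat. Control*, 2024.

[3] Y. Wang, Y.-H. Ni, and X. Li, "Solving coupled nonlinear forward-backward stochastic differential equations: An optimization perspective with backward measurability loss," arXiv:2310.13562.

[4] J. Han, A. Jentzen, and W. E, "Solving high-dimensional partial differential equations using deep learning," *Proc. Natl. Acad. Sci. USA*, vol. 115, 2018.

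[5] J. Ma and J. Yong, *Forward-Backward Stochastic Differential Equations and Their Applications*, Lecture Notes in Math. 1702. Springer, 1999.

[6] J. Cvitanić and J. Zhang, "The steepest descent method for forward-backward SDEs," *Electron. J. Probab.*, vol. 10, 2005.

[7] C. Bender and J. Steiner, "A posteriori estimates for backward SDEs," *SIAM/ASA J. Uncertain. Quantif.*, vol. 1, 2013.

[8] J. Han and J. Long, "Convergence of the deep BSDE method for coupled FBSDEs," *Probab. Uncertain. Quant. Risk*, vol. 5, 2020.

[9] B. Negyesi, Z. Huang, and C. W. Oosterlee, "Generalized convergence of the deep BSDE method: A step towards fully-coupled FBSDEs and applications in stochastic control," arXiv:2403.18552.

[10] C. Bender and B. S. Flierl, "A deep BSDE method for a class of strongly coupled FBSDEs," arXiv:2609.29285.

[11] C. Reisinger, W. Stockinger, and Y. Zhang, "A posteriori error estimates for fully coupled McKean–Vlasov forward-backward SDEs," arXiv:2007.07731.

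[12] X. Zhang, "A posteriori error analysis for decoupled neural approximations of fully coupled FBSDEs with control mismatch," arXiv:2606.29474.

[13] C. Feng and C. Garry, "A posteriori error estimates for fully coupled McKean–Vlasov FBSDEs with jumps," arXiv:2611.17087.

[14] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Math.*, vol. 44, pp. 31–38, 1972.

[15] J. Zhang, *Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory*. Springer, 2017.

[16] S. Peng and Z. Wu, "Fully coupled forward-backward stochastic differential equations and applications to optimal control," *SIAM J. Control Optim.*, vol. 37, 1999.
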